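# Geometric optimization with many degrees of freedom: sums of algebraic functions coupled by distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show how to discretize optimization problems whose unknowns are arbitrarily many points of $\mathbb R^d$, for fixed $d$. Given $n$ semialgebraic sets of constant description complexity and $n$ distance thresholds, we compute $(nN/\varepsilon)^{O(1)}$ candidate points with the following property. Any $N$ points can be moved onto candidates so that no point enters or leaves a set, and every distance that was within a threshold stays within $1+\varepsilon$ times that threshold. The bound does not depend on the coefficients of the sets or on the values of the thresholds.

We use this result to minimize sums of $m$ non-negative algebraic functions of constant description complexity. Each term must either depend on one point, or be a non-decreasing function, of bounded polynomial growth, of the Euclidean distance between two points. If the optimum is positive or attained, the problem reduces with a loss of $1+\varepsilon$ to a labeling problem of polynomial size. We obtain an FPTAS when the interaction graph has bounded treewidth, and a randomized $O(\log m)$-approximation on any graph when the pair terms are weighted distances. Applications include an FPTAS for elastic matching of polyhedra whose springs form a graph of bounded treewidth, and a PTAS for Steiner trees in planar weighted regions whose running time is independent of the weights and the coordinates.

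## 1 Introduction

Many shapes that one wants to match are not rigid. A classical model [11, 13] describes such a shape by rigid parts $B_1,\dots,B_N$, some pairs of which are tied by springs. To fit it into a polygon $A$, we may look for one rigid motion $\rho_v$ per part, so as to minimize

$$\sum_v |\rho_vB_v\setminus A| \;+\; \sum_{uv\in E} w_{uv}\,\|\rho_u-\rho_v\|^2. \tag{1}$$

The first sum is the area that sticks out of $A$, and the second measures the deformation. We give a general discretization technique that yields an FPTAS for this problem when the springs form a tree, or any graph of bounded treewidth. The polygons and the stiffnesses $w_{uv}$ are arbitrary.

With a single part, (1) is a sum of non-negative algebraic functions of a constant number of variables. Vigneron [25] gave an FPTAS for all such sums. He draws a few level sets of each term, and tries one point in each cell of their arrangement. The number of cells is exponential in the number of variables, so the method is confined to a constant number of degrees of freedom.

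Problem (1) belongs to a larger family. We want to place points $x_1,\dots,x_N\in\mathbb R^d$, each in its own domain, so as to minimize

$$\sum_v f_v(x_v)+\sum_{uv\in E} g_{uv}(\|x_u-x_v\|), \tag{2}$$

where each $f_v$ is a sum of algebraic functions and each $g_{uv}$ is non-decreasing. Neither the domains nor the functions need be convex. Locating interacting facilities, laying a network across weighted regions, and fitting a trajectory through uncertain positions all have this form.

Once a finite set of allowed positions is fixed, (2) is a labeling problem, and combinatorial algorithms apply. The question is where the positions should come from. The size of a uniform grid depends on the numerical data. One point per cell is not enough, because two nearby points in different cells may be sent far apart. If there is only one length scale, we can lay a grid around one of the unknown points. In general, however, a solution consists of clusters within clusters, at up to $N$ unrelated scales, and each cluster may lie anywhere along a thin curved region. Laying a grid around each cluster then produces exponentially many positions.

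### 1.1 Our results and comparison with previous work

Our main result (Theorem 2, Section 3) is that polynomially many positions suffice in fixed dimension. We are given $n$ semialgebraic sets of constant description complexity and $n$ thresholds. We compute a set $P$ of $(nN/\varepsilon)^{O(1)}$ points such that any $N$ points can be moved into $P$, preserving membership in each set exactly, and each upper bound on a distance by a threshold up to a factor $1+\varepsilon$. One set $P$ serves all configurations. For $N=1$ this is the familiar sample of an arrangement. We do not know of an earlier result of this kind for unbounded $N$.

Our approach is the following. We maintain a singular set $\Sigma$, and a way to discretize every cluster whose distance to $\Sigma$ is much larger than its scale. Initially $\Sigma=\mathbb R^d$, and each round lowers its dimension. Away from a set of smaller dimension, $\Sigma$ consists of almost parallel sheets, and the surroundings of a sheet look the same all along it, at every relevant scale. We can thus slide the subclusters along the sheets until they are close to a coarse grid, and we do it almost without increasing distances. As a result, grids are nested only $O(d)$ times, whatever the number of scales.

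In Section 4, we deduce that the sums (2) can be discretized with a loss of $1+\varepsilon$, on any graph (Theorem 8). We assume that the terms are non-negative and have constant description complexity, that $g_{uv}(\lambda r)\leqslant\lambda^p g_{uv}(r)$ for $\lambda\geqslant1$ and a constant $p$, and that the optimum is positive or attained. We get an FPTAS for bounded treewidth. We also get a randomized logarithmic approximation on arbitrary graphs when $g_{uv}(r)=w_{uv}r$. Some restriction on the pair terms is necessary: with rest lengths, or with distances measured in varying directions, no approximation is possible even on a path, unless P = NP (Section 4.3). Our exponents depend on $d$ and are large, so for one point the algorithm of [25] remains preferable.

Section 5 gives applications to elastic shape matching, facility location, Steiner trees in weighted regions, Lipschitz selection, and routing through sets. Earlier algorithms for elastic matching work on a prescribed grid of placements [11], or treat point sets under translations [16]. The discretizations of weighted regions by Aleksandrov et al. [1, 2] have a size that depends on the shapes of the cells, whereas ours does not.

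We take the use of level sets from Vigneron [25], and the idea of treating the unknown optimum as a symbolic parameter from Megiddo [19]. Our descending sequence of singular sets resembles the Lipschitz stratifications of Mostowski [21] and the bi-Lipschitz triviality theorem of Valette [24]. We do not use these results, as we need a constant close to 1 and a polynomial number of points.

## 2 Preliminary

Throughout, $d$ and $p$ are integer constants, $\|\cdot\|$ is the Euclidean norm, and $B(x,r)$ is a closed ball. The empty set has dimension $-1$ and is at infinite distance from any set.

### 2.1 Nice functions and coupled sums

A *simple set* is a boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$, with arbitrary real coefficients. By quantifier elimination, a set defined from simple sets by a first-order formula of bounded length is again simple. We nest such definitions only a bounded number of times.

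We use two standard facts [4]. The *frontier* $\overline S\setminus S$ of a non-empty semialgebraic set $S$ has smaller dimension than $S$. A semialgebraic set of dimension $a\geqslant0$ contains a $C^1$ submanifold of dimension $a$.

Adapting the terminology of [25], a *nice function* is a non-negative function on $\mathbb R^d$ whose graph is simple. A *coupling* is a non-decreasing function $g:[0,\infty)\to[0,\infty)$ whose graph is simple, and such that

$$g(\lambda r)\leqslant \lambda^p g(r)\qquad\text{for all }\lambda\geqslant1\text{ and }r\geqslant0. \tag{3}$$

Examples are $wr$, $wr^2$ and $\min(wr^2,w')$, for any $w,w'\geqslant0$.

A *stock* of size $m$ is a list of at most $m$ simple sets, nice functions and couplings. A *coupled sum* $F$ over this stock has at most $m$ variables $x_v\in\mathbb R^d$. Each variable ranges over a non-empty domain $\mathcal D_v$, which is a boolean combination of sets of the stock. The function $F$ is a sum of at most $m$ terms of the form $f(x_v)$ or $g(\|x_u-x_v\|)$, where $f$ is a nice function and $g$ is a coupling of the stock. Its *interaction graph* joins $u$ and $v$ when they share a term.

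We denote the infimum of $F$ by $\operatorname{opt}(F)$. We always assume that it is positive or attained, since otherwise no solution has bounded relative error.

### 2.2 Algorithms for arrangements

Our only algorithmic tool is cylindrical algebraic decomposition.

**Theorem 1 ([3, 8])** *Given $n$ simple sets in $\mathbb R^d$, we can compute in time $n^{O(1)}$ a partition of $\mathbb R^d$ into simple sets, called cells, and a point in each cell, such that each input set is a union of cells. For each $0\leqslant a\leqslant d$, the projections of the cells onto the first $a$ coordinates form a partition of $\mathbb R^a$ into sets that are open or nowhere dense. A cell of dimension $a$ whose projection $c$ is open is the graph of a $C^1$ map $c\to\mathbb R^{d-a}$.*

### 2.3 Models of computation

As in [25], we use a real RAM that can test a simple set for emptiness, and find a point in it, in constant time.

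We keep track of one more property. An algorithm is *local* if every set or point that it constructs, and every geometric condition on which it branches, is defined by a first-order formula of bounded length. The $O(1)$ real parameters of such a formula are input numbers, or come from a polynomial-size list of auxiliary numbers that depends only on the size parameters and on $\varepsilon$. The algorithm of Theorem 1 is local, because each projection polynomial, cell and sample point is determined by $O(1)$ input polynomials.

On rational input, the numbers that we construct have bounded degree and polynomial bit size. Hence our candidate sets can also be computed in polynomial time on a Turing machine.

## 3 Discretizing a configuration of points

Let $\mathcal S$ be a family of subsets of $\mathbb R^d$, and let $R$ be a set of positive *thresholds*. For $X\subset\mathbb R^d$, a map $\varphi:X\to\mathbb R^d$ is *$\varepsilon$-faithful* if:

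(i) for all $x\in X$ and $S\in\mathcal S$, we have $\varphi(x)\in S$ if and only if $x\in S$;

(ii) for all $x,x'\in X$ and $s\in R$, if $\|x-x'\|\leqslant s$ then $\|\varphi(x)-\varphi(x')\|\leqslant(1+\varepsilon)s$.

**Theorem 2** *Let $d$ be fixed. Let $\mathcal S$ be a family of at most $n$ simple sets in $\mathbb R^d$, let $R$ be a set of at most $n$ positive numbers, let $N\geqslant1$, and let $\varepsilon\in(0,1/2]$. In time $(nN/\varepsilon)^{O(1)}$, a local algorithm computes a finite set $P$ such that every set $X\subset\mathbb R^d$ of at most $N$ points has an $\varepsilon$-faithful map into $P$.*

The rest of this section proves Theorem 2. Here "polynomial" means $(nN/\varepsilon)^{O(1)}$.

### 3.1 Schemes

Write $R=\{r_1<\dots<r_k\}$, and let $r_0=0$. The *$j$-components* of a finite set are the connected components of the graph that joins its points at distance at most $r_j$. A *$j$-cluster* is a set of at most $N$ points with exactly one $j$-component. Its diameter is at most $Nr_j$. In particular, a $0$-cluster is a single point.

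A *scheme* of dimension $a$ and accuracy $\varepsilon$ consists of:

- a union $\Sigma$ of simple sets, of dimension at most $a$, and a number $K\geqslant1$;
- a partition $\mathcal T$ of $\mathbb R^d$ into simple sets, called *types*;
- a procedure that returns a finite set $P(z)$ for any $z\in\mathbb R^d$.

It must have the following property.

> $(*)$ Let $X$ be a $j$-cluster with $\operatorname{dist}(X,\Sigma)\geqslant Kr_j$. Let $x_0\in X$, and let $z$ have the same type as $x_0$. Then there is an $\varepsilon$-faithful map $\varphi:X\to P(z)$ such that $\|\varphi(x)-x-(z-x_0)\|\leqslant\varepsilon r_j$ for all $x\in X$.

So a cluster that is far from $\Sigma$ can be carried to any place of the same type, and discretized there.

**Lemma 3** *For each $a\in\{-1,\dots,d\}$, a scheme of dimension $a$ and accuracy $\varepsilon$ can be built in polynomial time. Its procedure runs in polynomial time, and both algorithms are local. The number $K$ depends only on $d$, $N$ and $\varepsilon$, and is polynomial.*

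Theorem 2 follows from the case $a=-1$, in which $\Sigma$ is empty. We pick one point $z$ of each type, and let $P$ be the union of the sets $P(z)$. Given $X$, we apply $(*)$ to each of its $k$-components. Points in different components are more than $r_k$ apart, so (ii) asks nothing of them.

We prove Lemma 3 by downward induction on $a$. For $a=d$, we take $\Sigma=\mathbb R^d$, $K=1$ and $P(z)=\{z\}$. The types are the cells given by Theorem 1 for $\mathcal S$. Only $0$-clusters satisfy the hypothesis of $(*)$, and for them $\varphi(x_0)=z$ works.

### 3.2 Lowering the dimension

Let $a\geqslant0$, and let $\eta=\varepsilon/(C_0N)$, where $C_0\geqslant 3d$ is a large enough constant. We start from a scheme $(\Sigma,K,\mathcal T,P)$ of dimension $a$ and accuracy $\eta$. We will construct a scheme $(\Sigma',K',\mathcal T',P')$ of dimension $a-1$ and accuracy $\varepsilon$. Increasing $K$ preserves $(*)$, so we assume that

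$$K\geqslant N^2/\eta\geqslant 3N^2. \tag{4}$$

**Frames and grids.** A *frame* is an orthonormal coordinate system. In a frame we write $x=(t,y)$, with a *horizontal* part $t=t(x)\in\mathbb R^a$ and a *vertical* part $y=y(x)\in\mathbb R^{d-a}$. We fix $\eta^{-O(1)}$ frames, forming a net in the orthogonal group. The net is fine enough that every $a$-dimensional linear subspace is, in one of these frames, the graph $y=Lt$ of a matrix whose entries are smaller than $\eta$ in absolute value.

For each $r\in R$, let

$$\Gamma_r=\eta r\,\mathbb Z^a\cap[-Kr,Kr]^a.$$

Let $\mathcal Q_r$ be a family of $(K/\eta)^{O(1)}$ grid cubes in $\mathbb R^{d-a}$, of diameter at most $\eta r$, that covers $B(0,10Kr)$.

**Sheets and chambers.** In each frame, we apply Theorem 1 to the sets that form $\Sigma$. As $\dim\Sigma\leqslant a$, the part of $\Sigma$ above an open cell of $\mathbb R^a$ is a disjoint union of graphs of $C^1$ maps. We call these maps *sheets*.

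Consider the following conditions on a point $t$ of such a cell:

- (C1) $|\partial_l\xi_i(t)|\leqslant\eta$;
- (C2) $|\partial_l(\xi_i-\xi'_i)(t)|\leqslant\eta$;
- (C3) $\xi(t)-\xi'(t)\in Q$;
- (C4) $\tau$ meets $\{t\}\times(\xi(t)+Q)$.

There is one condition for each choice of sheets $\xi,\xi'$ above the cell, coordinates $i$ and $l$, cube $Q\in\bigcup_{r\in R}\mathcal Q_r$, and type $\tau\in\mathcal T$. These conditions define polynomially many simple sets. We use Theorem 1 in $\mathbb R^a$ to subdivide the cells according to them, and we call the resulting open cells *chambers*.

The union of the chambers is dense in $\mathbb R^a$, and **a condition that holds at one point of a chamber holds on the whole chamber**. From now on, sheets are restricted to chambers. A sheet is *flat* if it satisfies (C1) for all $i$ and $l$.

**The new scheme.** We set $K'=30K$. The set $\Sigma'$ consists of the points of $\Sigma$ that lie on no flat sheet of any frame, together with the frontiers of the graphs of all the flat sheets. By Theorem 1, it is a union of polynomially many simple sets.

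The partition $\mathcal T'$ is obtained by applying Theorem 1 to the old types and to the sets

$$\{(t,y)\mid B(t,10Kr)\subset c\}\qquad\text{and}\qquad\{(t,y)\mid t\in c,\ y-\xi(t)\in Q\}, \tag{5}$$

for all frames, chambers $c$, sheets $\xi$ above $c$, thresholds $r$, and cubes $Q\in\mathcal Q_r$.

To compute $P'(z)$, we start from $P(z)$. We then go through each frame in which $t(z)$ lies in a chamber $c$, each pair $r,\rho\in R$, and each point

$$t\in c\cap\big(t(z)+\Gamma_r+\Gamma_\rho\big).$$

For each sheet $\xi$ above $c$, each $Q\in\mathcal Q_\rho$ and each $\tau\in\mathcal T$, we select a point $q$ of $\tau$ in $\{t\}\times(\xi(t)+Q)$, if there is one. We add $P(q)$ to $P'(z)$.

All these steps are local and take polynomial time.

**Lemma 4** *The dimension of $\Sigma'$ is at most $a-1$.*

**Proof:** The frontiers have dimension less than $a$. Suppose that the points of $\Sigma$ lying on no flat sheet form a set of dimension $a$. This set contains an $a$-dimensional $C^1$ submanifold. In a suitable frame, a piece of this submanifold is the graph of a map $\zeta$ on an open subset of $\mathbb R^a$, with all partial derivatives smaller than $\eta$ in absolute value.

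We may shrink the open set to a ball inside a chamber. The sheets above this chamber are continuous and have disjoint graphs, so $\zeta$ coincides with one of them on the ball. This sheet satisfies (C1) on the ball, and hence on the chamber. So it is flat, a contradiction. $\square$

### 3.3 The structure of a cluster near the singular set

It remains to prove $(*)$ for the new scheme. In the rest of Section 3, the constants hidden in $O(\cdot)$ depend only on $d$.

Let $X$ be a $j$-cluster, let $r=r_j$, and assume that $\operatorname{dist}(X,\Sigma')\geqslant30Kr$. Let $x_0\in X$, and let $z$ have the same new type as $x_0$. If $\operatorname{dist}(X,\Sigma)\geqslant Kr$, the old scheme provides $\varphi$, because $\mathcal T'$ refines $\mathcal T$ and $P'(z)\supset P(z)$. So we assume that $\operatorname{dist}(X,\Sigma)<Kr$. In particular, $r>0$.

**Lemma 5** *There are a frame and a chamber $c$ with the following properties, where $x_0=(t_0,y_0)$ and $z=(t_z,y_z)$. The balls $B(t_0,10Kr)$ and $B(t_z,10Kr)$ lie in $c$. Every point of $\Sigma$ within distance $3Kr$ of $x_0$ lies on a sheet above $c$ that is $d\eta$-Lipschitz on each of these two balls.*

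**Proof:** There is a point $q_0\in\Sigma$ with $\|q_0-x_0\|\leqslant(K+N)r\leqslant2Kr$. It is not in $\Sigma'$, so it lies on a flat sheet $\xi^0$ above a chamber $c$ of some frame. As $d\eta\leqslant1$, this sheet is 1-Lipschitz on convex subsets of $c$.

Let $b$ be the distance from $t(q_0)$ to the complement of $c$, and suppose that it is finite. Along the segment from $t(q_0)$ to a nearest point of the complement, $\xi^0$ has a limit. It gives a frontier point of the graph of $\xi^0$ within distance $2b$ of $q_0$. This point is in $\Sigma'$, so $2Kr+2b\geqslant30Kr$. Thus $b\geqslant14Kr$ in all cases, and $B(t_0,10Kr)\subset c$. The first family of sets in (5) then shows that $B(t_z,10Kr)\subset c$.

Now let $q\in\Sigma$ be within distance $3Kr$ of $x_0$. Then $t(q)\in c$, so $q$ lies on a sheet $\xi$ above $c$, and

$$\|\xi(t(q))-\xi^0(t(q))\|\leqslant2\|q-q_0\|\leqslant10Kr.$$

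By (C3), the map $\xi-\xi^0$ takes all its values on $c$ in one cube of diameter at most $\eta r$. The chamber contains a segment of length $r$ in each coordinate direction. By the mean value theorem, each condition (C2) for $\xi$ and $\xi^0$ holds at some point of $c$, and hence on all of $c$. So the partial derivatives of $\xi$ are at most $2\eta$ in absolute value. It follows that $\xi$ is $d\eta$-Lipschitz on convex subsets of $c$. $\square$

We fix this frame and this chamber. Next, we split $X$ into pieces that the old scheme can handle.

For $i\leqslant j$, we say that an $i$-component $Y$ of $X$ is *far* if $\operatorname{dist}(Y,\Sigma)\geqslant Kr_i$. All $0$-components are far, and the $j$-component $X$ is not. For $x\in X$, let $i$ be the largest index such that the $i$-component of $x$ is far. We call this component the *group* of $x$, and $i$ its *level*. All the points of this component have the same components at higher indices, so the groups partition $X$.

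For a group $G$ of level $i$, let $\rho_G=r_{i+1}\leqslant r$ and $\delta_G=\operatorname{dist}(G,\Sigma)$.

**Lemma 6** *Each group $G$ has the following properties.*

*(a) Its diameter is at most $N\rho_G$, and at most $N\delta_G/K$.*

*(b) Each of its points is within distance $2K\rho_G$ of some point of $\Sigma$.*

*(c) If $x\in G$, $x'\in X\setminus G$ and $\|x-x'\|\leqslant s$ with $s\in R$, then $\rho_G\leqslant s$.*

**Proof:** Let $i$ be the level of $G$. The diameter of $G$ is at most $Nr_i$, and $\delta_G\geqslant Kr_i$, which gives (a). The $(i+1)$-component containing $G$ is not far and has diameter at most $N\rho_G$, which gives (b). In (c), we have $s\geqslant\|x-x'\|>r_i$, so $s\geqslant r_{i+1}$. $\square$

We choose a point $x_G=(t_G,y_G)$ in each group. The point of $\Sigma$ given by Lemma 6(b) for $x_G$ is within distance $3Kr$ of $x_0$. So it lies on a sheet $\xi_G$ as in Lemma 5, and

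$$\|y_G-\xi_G(t_G)\|\leqslant4K\rho_G. \tag{6}$$

### 3.4 Sliding the groups

The next lemma is what keeps the number of candidates polynomial. It translates each group horizontally to a position described by only two scales, $r$ and $\rho_G$. All the scales in between disappear.

**Lemma 7** *There are vectors $u_G\in\mathbb R^a$, one for each group, such that:*

*(a) $\|u_G\|=O(N\eta r)$;*

*(b) $t_G-t_0+u_G\in\Gamma_r+\Gamma_{\rho_G}$;*

*(c) if $x\in G$ and $x'\in H$ lie in different groups and $\|x-x'\|\leqslant s$ with $s\in R$, then*

$$\|t(x)+u_G-t(x')-u_H\|\leqslant\|t(x)-t(x')\|+O(N\eta s).$$

**Proof:** It suffices to prove the three statements for each horizontal coordinate separately. We fix one coordinate and measure it from $t_0$. Let $\theta_1<\dots<\theta_\nu$ be its values on $X$, and let $\theta_G$ be its value at $x_G$. Let $I_G$ be the smallest interval containing its values on $G$.

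We would like to round each gap $\theta_{i+1}-\theta_i$ down to a multiple of $\eta r$. So in each gap, we mark an interval of length $(\theta_{i+1}-\theta_i)\bmod\eta r$. Let $D$ be the union of the marked intervals, and let $e=\theta_1\bmod\eta r$.

Collapsing $D$ would deform the groups, which we can only translate. We therefore collapse less of $D$ as we move away from $\Sigma$. For $\delta\geqslant0$, let

$$\chi_\delta(\theta)=\max\big\{\min(1,\delta/\delta_H)\ \big|\ H\text{ is a group},\ \delta_H>0,\ \theta\in I_H\big\},$$

where the maximum of the empty set is $0$. Define

$$u(\theta,\delta)=-e-\int_{D\cap(-\infty,\theta]}(1-\chi_\delta).$$

This function has five properties.

1. We have $|u(\theta,\delta)|\leqslant N\eta r$.
2. For each $i$, the number $\theta_i+u(\theta_i,0)$ is a multiple of $\eta r$, because $\chi_0=0$.
3. For fixed $\delta$, the map $\theta\mapsto\theta+u(\theta,\delta)$ is 1-Lipschitz, because its slope lies in $[0,1]$.
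4. The function $u(\cdot,\delta_G)$ is constant on $I_G$. If $\delta_G>0$, this is because $\chi_{\delta_G}=1$ on $I_G$. If $\delta_G=0$, then $I_G$ is a point by Lemma 6(a).
5. By Lemma 6(a) again,

$$|u(\theta,\delta)-u(\theta,\delta')|\leqslant\sum_{H:\,\delta_H>0}\frac{|I_H|}{\delta_H}\,|\delta-\delta'|\leqslant\frac{N^2}{K}\,|\delta-\delta'|.$$

Since $\delta_G\leqslant2K\rho_G$, the difference $u(\theta_G,\delta_G)-u(\theta_G,0)$ is at most $2N^2\rho_G\leqslant K\rho_G$ in absolute value. We round it towards zero to a multiple of $\eta\rho_G$, and add $u(\theta_G,0)$. The result is our coordinate of $u_G$. By Property 4, it is within $\eta\rho_G$ of $u(\theta,\delta_G)$ for all $\theta\in I_G$.

Statement (a) follows from Property 1. Statement (b) follows from Property 2, since $|\theta_G+u(\theta_G,0)|\leqslant2Nr\leqslant Kr$.

For (c), Lemma 6 gives $\rho_G,\rho_H\leqslant s$. So both groups have diameter at most $Ns$, and $|\delta_G-\delta_H|\leqslant(N+1)s$. Let $\theta$ and $\theta'$ be the coordinates of $x$ and $x'$. By Properties 3 and 5, and by Equation (4),

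$$|\theta+u(\theta,\delta_G)-\theta'-u(\theta',\delta_H)|\leqslant|\theta-\theta'|+(N+1)\eta s.$$

The two roundings add at most $2\eta s$. $\square$

### 3.5 Proof of Lemma 3

We now define $\varphi$. For each group $G$, let

$$t'_G=t_z+(t_G-t_0+u_G).$$

For $C_0$ large enough, Lemma 7(a) gives $\|t'_G-t_z\|\leqslant2Nr$. So $t'_G\in B(t_z,10Kr)\subset c$.

Let $\tau$ be the old type of $x_G$. By Equation (6), some cube $Q\in\mathcal Q_{\rho_G}$ contains $y_G-\xi_G(t_G)$. Then (C4) holds at $t_G$ for $\xi_G$, $Q$ and $\tau$, so it also holds at $t'_G$. By Lemma 7(b), the procedure computing $P'(z)$ has therefore selected a point

$$q_G\in\tau\cap\big(\{t'_G\}\times(\xi_G(t'_G)+Q)\big),$$

and $P(q_G)\subset P'(z)$.

As $G$ is far, we can apply $(*)$ for the old scheme to $G$, $x_G$ and $q_G$. We obtain an $\eta$-faithful map $G\to P(q_G)$ that differs from the translation by $q_G-x_G$ by at most $\eta\rho_G$. Let $\varphi:X\to P'(z)$ be the union of these maps. The cube $Q$ has diameter at most $\eta\rho_G$, so for all $x\in G$,

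$$\big\|\varphi(x)-x-(t_z-t_0+u_G,\ v_G)\big\|\leqslant2\eta\rho_G,\qquad\text{where }v_G=\xi_G(t'_G)-\xi_G(t_G). \tag{7}$$

**The displacement.** By Equation (6), we have $\|y_0-\xi_G(t_0)\|\leqslant(4K+2N)r\leqslant10Kr$. The second family of sets in (5) shows that $y_0-\xi_G(t_0)$ and $y_z-\xi_G(t_z)$ lie in a common cube of $\mathcal Q_r$. Since $\xi_G$ is $d\eta$-Lipschitz on both balls of Lemma 5, we get

$$v_G=\xi_G(t_z)-\xi_G(t_0)+O(N\eta r)=y_z-y_0+O(N\eta r).$$

With Lemma 7(a) and Equation (7), this gives

$$\|\varphi(x)-x-(z-x_0)\|=O(N\eta r). \tag{8}$$

**Faithfulness.** Condition (i), and condition (ii) within a group, are inherited from the old scheme. So let $x\in G$ and $x'\in H$ lie in different groups, with $\|x-x'\|\leqslant s$ and $s\in R$.

By Lemma 6, we have $\rho_G,\rho_H\leqslant s$ and $\|x_G-x_H\|\leqslant3Ns$. With Lemma 7(c), we also get $\|t'_G-t'_H\|=O(Ns)$. Equation (6), applied to both groups, yields

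$$\|(\xi_G-\xi_H)(t_G)\|\leqslant(8K+6N)s\leqslant10Ks.$$

By (C3), the map $\xi_G-\xi_H$ thus takes all its values on $c$ in one cube of $\mathcal Q_s$. Now we write

$$v_G-v_H=\big[(\xi_G-\xi_H)(t'_G)-(\xi_G-\xi_H)(t_G)\big]+\big[\xi_H(t'_G)-\xi_H(t'_H)\big]-\big[\xi_H(t_G)-\xi_H(t_H)\big].$$

The first bracket has norm at most $\eta s$. The other two have norm $O(N\eta s)$, by the Lipschitz bound. So Equation (7) gives

$$\varphi(x)-\varphi(x')=\big(t(x)+u_G-t(x')-u_H,\ \ y(x)-y(x')\big)+O(N\eta s).$$

The horizontal and vertical parts are orthogonal. Hence Lemma 7(c) implies that

$$\|\varphi(x)-\varphi(x')\|\leqslant\|x-x'\|+O(N\eta s). \tag{9}$$

Recall that $N\eta=\varepsilon/C_0$. For $C_0$ large enough, the errors in (8) and (9) are at most $\varepsilon r$ and $\varepsilon s$. So the new scheme satisfies $(*)$.

The induction has $d+1$ rounds. Each round changes the accuracy by a factor $O(N)$, and increases $K$, the number of sets and the running time polynomially. This completes the proofs of Lemma 3 and Theorem 2.

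## 4 Minimizing a coupled sum

We first turn Theorem 2 into a candidate set for coupled sums (Section 4.1). Then we give two algorithms (Section 4.2), and we show that arbitrary pair terms cannot be allowed (Section 4.3).

### 4.1 A candidate set

**Theorem 8** *Let $d$ and $p$ be fixed. Given a stock of size $m$ and $\varepsilon\in(0,1/2]$, we can compute in time $(m/\varepsilon)^{O(1)}$ a finite set $P\subset\mathbb R^d$ with the following property. Every coupled sum $F$ over this stock, whose optimum is positive or attained, has a feasible solution with all its points in $P$ and with value at most $(1+\varepsilon)\operatorname{opt}(F)$. The same holds when the sum of the terms is replaced by their maximum.*

The set $P$ does not depend on $F$. It can therefore be used when the interaction graph is itself to be chosen, as in Sections 5.3 and 5.5.

**Proof:** Choose $\alpha=\Theta(\varepsilon)$ such that $(1+\alpha)^{p+3}\leqslant1+\varepsilon$. The *levels* are the numbers $h=i\alpha/m$ with $0\leqslant i\leqslant\lceil m/\alpha\rceil$.

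*A set for each guess.* Let $C>0$ be a guess of the optimum. The family $\mathcal S(C)$ consists of the sets of the stock, and of the sets $\{f\leqslant hC\}$ for all its nice functions $f$ and all levels $h$. The set $R(C)$ consists of those numbers

$$r_{g,h}=\sup\{r\mid g(r)\leqslant hC\}$$

that are positive and finite, for all couplings $g$ and all levels $h$. Let $P_C$ be the set given by Theorem 2 for $\mathcal S(C)$ and $R(C)$, with $N=m$ and accuracy $\alpha$.

Applying an $\alpha$-faithful map to a feasible solution keeps it feasible. We claim that a term that was at most $hC$ is afterwards at most $(1+\alpha)^phC$. For a term $f(x_v)$, this follows from (i). For a term $g(\|x_u-x_v\|)$, we had $\|x_u-x_v\|\leqslant r_{g,h}$, and there are three cases.

- If $r_{g,h}=\infty$, then $g\leqslant hC$ everywhere.
- If $r_{g,h}=0$, then the two points coincide, and so do their images.
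- Otherwise, $g(r_{g,h})\leqslant\lambda^pg(r_{g,h}/\lambda)\leqslant\lambda^phC$ for all $\lambda>1$. So $g(r_{g,h})\leqslant hC$, and the claim follows from (ii) and (3).

*Polynomially many guesses suffice.* The algorithm of Theorem 2 is local. So each condition on which the computation of $P_C$ branches is a formula of bounded length in the variable $C$. Its other parameters come from a list of $(m/\varepsilon)^{O(1)}$ numbers that does not depend on $C$. For output points $q$ and $q'$, the same holds for the statements

$$q\in S,\qquad f(q)\leqslant(1+\alpha)^phC,\qquad g(\|q-q'\|)\leqslant(1+\alpha)^phC, \tag{10}$$

where $S$, $f$ and $g$ belong to the stock.

There are only $(m/\varepsilon)^{O(1)}$ formulas of this length with these parameters, and we list them all. Each one defines a union of $O(1)$ intervals. Their endpoints cut $(0,\infty)$ into polynomially many pieces, which are points and open intervals. As $C$ ranges over one piece, the algorithm takes the same branches and outputs a list $q_1(C),q_2(C),\dots$ of fixed length. The truth of the statements (10) for given indices does not change.

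In each piece $I$ with $\inf I>0$, we choose $C_I\in I$ such that $C_I\leqslant(1+\alpha)\inf I$. Let $P$ be the union of $P_1$ and of all the sets $P_{C_I}$.

*Correctness.* If $F$ has a solution of value $0$, the claim above with $h=0$ and $C=1$ gives one in $P_1$.

Otherwise $\operatorname{opt}(F)>0$. We take a solution of value $C^*\leqslant(1+\alpha)\operatorname{opt}(F)$, and let $I$ be the piece containing $C^*$. We assign to each term the least level $h$ such that its value is at most $hC^*$. These levels add up to at most $1+\alpha$.

By the claim, there are indices $i(v)$ such that the points $q_{i(v)}(C^*)$ form a feasible solution in which each term is at most $(1+\alpha)^phC^*$. These facts are determined by statements of the form (10). So for every $C\in I$, the points $q_{i(v)}(C)$ form a feasible solution of value at most $(1+\alpha)^{p+1}C$. As $\operatorname{opt}(F)>0$, it follows that $\inf I>0$. Taking $C=C_I\leqslant(1+\alpha)C^*$, we obtain a solution in $P$ of value at most $(1+\alpha)^{p+3}\operatorname{opt}(F)$.

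For the maximum of the terms, each assigned level is at most $1+\alpha$, and the rest of the argument is the same. $\square$

### 4.2 Approximation algorithms

Theorem 8 leaves us with a finite problem, in which each variable takes a label from $P\cap\mathcal D_v$. We assume that the domains are given by boolean formulas of polynomial size.

**Theorem 9** *Let $d$, $p$ and $\kappa$ be fixed. Let $F$ be a coupled sum over a stock of size $m$, whose optimum is positive or attained, and whose interaction graph has treewidth at most $\kappa$. We can compute a solution of value at most $(1+\varepsilon)\operatorname{opt}(F)$ in time $(m/\varepsilon)^{O(1)}$. The same holds for the maximum of the terms.*

**Proof:** We compute a tree decomposition of width $\kappa$ [5], root it, and assign each term to a bag containing its variables. Going up the tree, we compute for each labeling of a bag the best value of the terms assigned to its subtree. A bag has at most $|P|^{\kappa+1}$ labelings, so we find the best solution in $P$ in polynomial time. $\square$

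When the graph is a forest, we can also allow one term $g(\|x_u-x_v-o_{uv}\|)$ per edge, with a given offset vector $o_{uv}$. Translating each variable by a suitable vector removes the offsets.

**Theorem 10** *Let $d$ be fixed. Let $F$ be a coupled sum over a stock of size $m$, whose optimum is positive or attained, and whose pair terms have the form $w_{uv}\|x_u-x_v\|$. For any interaction graph, a randomized algorithm computes in time $m^{O(1)}$ a solution of expected value $O(\log m)\cdot\operatorname{opt}(F)$.*

**Proof:** We apply Theorem 8 with $\varepsilon=1/2$. The finite problem is an instance of metric labeling with $m^{O(1)}$ labels, in which some assignments are forbidden. The algorithm of Kleinberg and Tardos [15], used with the tree embedding of Fakcharoenphol, Rao and Talwar [10], has expected ratio $O(\log|P|)$. Its linear program has constraint coefficients in $\{0,\pm1\}$, so it can be solved in polynomial time independently of the costs [23]. $\square$

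### 4.3 Other pair terms

The hypotheses on the pair terms cannot simply be dropped. The first reduction below is a variant of the ruler folding argument [14].

**Proposition 11** *Suppose that we allow either (a) terms $(|x_u-x_v|-\ell)^2$ when $d=1$, or (b) terms equal to the horizontal or to the vertical distance between two points when $d=2$. Unless P = NP, no polynomial-time algorithm has a finite approximation ratio, even when the interaction graph is a path.*

**Proof:** Given positive integers $\ell_1,\dots,\ell_n$, it is NP-hard to decide whether some signed sum $\sum\pm\ell_i$ is zero.

For (a), we fix $x_0=x_n=0$ and use the terms $(|x_i-x_{i-1}|-\ell_i)^2$.

For (b), we restrict points $z_0,\dots,z_n$ to the line $y=x$, with $z_0=z_n=(0,0)$. We restrict a point $z'_i$ to the two lines $y=x\pm\ell_i$. The terms are the horizontal distance from $z_{i-1}$ to $z'_i$, and the vertical distance from $z'_i$ to $z_i$.

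In both cases the minimum is attained, and it is zero exactly when some signed sum is zero. $\square$

## 5 Geometric applications

We give five applications. The dimension is fixed in all of them, and no running time depends on the coordinates or on the weights.

### 5.1 Elastic matching of polyhedra

We return to problem (1), in fixed dimension $\delta$. We identify the rigid motion $x\mapsto Mx+V$ with the point $(M,V)\in\mathbb R^{\delta^2+\delta}$, and we use the Euclidean norm of this space. Any other inner product, common to all the springs, reduces to this one by a linear change of coordinates. An example is the mean squared displacement over the whole template.

**Theorem 12** *Let $A,B_1,\dots,B_N$ be polyhedra in $\mathbb R^\delta$, each given as a union of interior-disjoint $\delta$-simplices, with $n$ simplices in total. Suppose that the springs have non-negative stiffnesses and form a graph of bounded treewidth. Then we can minimize (1) within a factor $1+\varepsilon$ in time $(n/\varepsilon)^{O(1)}$.*

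**Proof:** The rigid motions form a simple set. We take a vertical decomposition of the hyperplanes supporting the facets of the simplices of $A$. Up to measure zero, it splits the complement of $A$ into $n^{O(1)}$ convex cells with $O(1)$ facets each.

For such a cell $Z$ and a simplex $\Delta$ of $B_v$, the volume $|\rho\Delta\cap Z|$ is a piecewise rational function of $\rho$ of constant description complexity, by the argument of [25, Section 4.2]. So $|\rho B_v\setminus A|$ is a sum of $n^{O(1)}$ nice functions, and (1) is a coupled sum with $p=2$.

If its infimum is zero, then every part meets $A$ in all solutions of small enough value. These solutions lie in a compact set and the cost is continuous, so the infimum is attained. We conclude by Theorem 9. $\square$

### 5.2 Locating interacting facilities

We want to place facilities $x_v\in\mathbb R^d$, each in a compact domain described by simple sets. The domain may be disconnected, or have forbidden regions removed. Each facility pays a sum of continuous nice functions of its position, such as transport costs to clients, or penalties for being close to residents. Each pair of facilities pays $w_{uv}\|x_u-x_v\|$ for the flow between them.

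This is a coupled sum whose minimum is attained. Theorems 9 and 10 give the following result.

**Theorem 13** *In fixed dimension, this problem has a randomized polynomial-time $O(\log m)$-approximation algorithm, where $m$ is the input size. It has an FPTAS when the pairs with $w_{uv}>0$ form a graph of bounded treewidth.*

### 5.3 Steiner trees in a weighted subdivision

We are given a triangulated domain with $n$ closed simplices $T$, each with a weight $w_T>0$, and at most $n$ terminals in the domain. At each point, a path pays per unit length the least weight of a simplex containing this point. A Steiner tree is a tree whose nodes are points of the domain, including the terminals, and whose edges are paths in the domain. Its cost is the sum of the costs of these paths.

For unweighted obstacles in the plane, a PTAS was given by Müller-Hannemann and Tazari [22]. For weighted regions, we know of no earlier PTAS that is independent of both the weights and the shapes of the triangles.

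**Theorem 14** *In the plane, we can compute a $(1+\varepsilon)$-approximate Steiner tree in a weighted subdivision in time $2^{(1/\varepsilon)^{O(1)}}n^{O(1)}$.*

**Proof:** We may assume that a Steiner tree has at most $2n$ edges, and that each of them is a shortest path. A shortest path in a planar weighted subdivision has $O(n^2)$ segments [20]. So it suffices to consider trees made of $N=O(n^3)$ segments, each lying in one triangle $T$ and paying $w_T$ times its length.

The combinatorial structure of such a tree defines a coupled sum. Its variables are the endpoints of the segments. Each of them is restricted to the triangles of its segments, or to a terminal. The couplings are the functions $w_Tr$. The domains are compact, and all these sums are over one stock. So Theorem 8 gives a set $P$ that contains the segment endpoints of a $(1+\varepsilon)$-approximate tree.

We draw every segment that joins two points of $P$ in a common triangle, and we subdivide these segments where they meet. We give each resulting edge its true cost. This planar graph has size $(n/\varepsilon)^{O(1)}$, and it contains a connected subgraph that spans the terminals and costs at most $1+\varepsilon$ times the optimum.

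Borradaile, Klein and Mathieu [6] compute a $(1+\varepsilon)$-approximate Steiner tree in a planar graph with $\nu$ vertices in time $2^{(1/\varepsilon)^{O(1)}}\nu\log\nu$. We apply their algorithm, and rescale $\varepsilon$. $\square$

In higher fixed dimension, we can apply the algorithm of Byrka et al. [7] to the graph on $P$, for any given $N$. For fixed $\varepsilon$, it takes time polynomial in $n$ and $N$. Its output costs at most $\ln4+\varepsilon$ times as much as the best tree made of at most $N$ segments, each lying in one simplex. We do not bound here the number of segments needed in dimension three or more.

### 5.4 Lipschitz selection

We are given a connected graph with positive edge lengths $\ell_{uv}$, and a compact set $\mathcal D_v\subset\mathbb R^d$ for each vertex. We want to select points $x_v\in\mathcal D_v$ with the smallest Lipschitz constant with respect to the graph metric. On a path, this asks for the slowest trajectory that visits given regions at given times. Lipschitz selection has mostly been studied for convex sets; see Fefferman and Shvartsman [12].

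The Lipschitz constant is the maximum of $\|x_u-x_v\|/\ell_{uv}$ over the edges, so Theorem 9 applies.

**Theorem 15** *In fixed dimension, Lipschitz selection has an FPTAS when the graph has bounded treewidth and each $\mathcal D_v$ is a compact union of simple sets, not necessarily convex.*

### 5.5 Routing through a graph of sets

Each vertex $v$ of a directed acyclic graph carries a compact set $\mathcal D_v\subset\mathbb R^d$. We must choose a route from a source to a sink, and a point $x_v\in\mathcal D_v$ at each vertex of the route. An arc costs $w_{uv}\|x_u-x_v\|$ or $w_{uv}\|x_u-x_v\|^2$, with $w_{uv}\geqslant0$.

Marcucci et al. [18] study this problem for convex sets, using mixed-integer programming. With a single route and unit weights, it contains the touring problem for non-convex polygons, which is NP-hard [9]. In that unweighted case there is only one length scale, and grids in the style of Papadimitriou [17] suffice.

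**Theorem 16** *In fixed dimension, this problem has an FPTAS for arbitrary non-negative weights, when each $\mathcal D_v$ is a compact union of simple sets.*

**Proof:** Each route defines a coupled sum whose minimum is attained, and all these sums are over one stock. Let $P$ be given by Theorem 8. We compute a shortest path in the acyclic graph whose nodes are the pairs $(v,q)$ with $q\in P\cap\mathcal D_v$. $\square$
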